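# Optimal convergence rates of inverse-free methods for matrix functions on spectral sets with holes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best possible convergence rate of inverse-free methods for $f(M)b$ is determined in the case where polynomial methods fail. Here $M$ is diagonalizable with eigenvector condition number at most $K>1$, its eigenvalues lie in a known smoothly bounded set $\Sigma\subset\mathbb C$, and $f$ is analytic near $\Sigma$ but does not extend analytically across the holes of $\Sigma$. Methods may be adaptive and randomized and may multiply by $M$ and $M^*$. Arithmetic is exact and the order of $M$ is unrestricted. Up to constant factors, $T$ products yield $\max_N\min\{T/N,\log(1/d_N)\}$ correct digits in the worst case, where $d_N$ is the distance from $f$ to the rational functions with at most $N$ finite poles. Geometric convergence is therefore possible exactly when $f$ is meromorphic across the holes, although for normal matrices it is always possible. The leading constant is found for matrices with singular values in $[\beta,1]$ and functions whose only finite singularity is the origin. As an application, for coefficients of the first type, a Sylvester equation with rank-one right-hand side admits a geometrically convergent inverse-free solver if and only if neither spectral set encloses part of the other.

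## 1. Introduction

Many computations in numerical linear algebra reduce to evaluating $f(M)b$ for a matrix that is cheap to multiply by and expensive to invert. When the spectrum of $M$ is on or near several real intervals, the Akhiezer iteration [2] does this at a geometric rate. Ballew, Trogdon and Wilber [1] apply it to the sign function to obtain an inverse-free solver for the Sylvester equation
$$XA-BX=UV. \tag{1.1}$$
They ask for analogous methods on more general domains, in particular for eigenvalues in disjoint open subsets of the complex plane.

The plane has an obstruction that the line does not. If a spectral set surrounds a singularity of $f$, the maximum principle prevents polynomials from converging to $f$. This need not stop an inverse-free method: for $f(z)=1/z$, the normal equations restore geometric convergence. We determine, for every $f$, how much can be restored by any method.

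**Definition 1.1.** A nonempty compact set $\Sigma\subset\mathbb C$ is *admissible* if it is a finite disjoint union of closed regions, each bounded by finitely many disjoint smooth Jordan curves. Its *holes* are the bounded components of $\mathbb C\setminus\Sigma$, and its *hull* $\widehat\Sigma$ is its union with its holes. The class $\mathcal M(\Sigma,K)$ consists of all diagonalizable matrices, of any order, with spectrum in $\Sigma$ and an eigenvector matrix of condition number at most $K$.

An *inverse-free method with $T$ products* knows $f$, the matrix class and a unit vector $b$. It adaptively chooses at most $T$ vectors $x$ and requests $Mx$ or $M^*x$ for each. It may use random numbers and arbitrary measurable operations in exact arithmetic. Let $\mathcal E_T$ be the infimum of those $\epsilon$ for which some such method returns $f(M)b$ to within $\epsilon$, with probability at least $1/2$, for every $M$ in the class and every $b$. Unmarked norms are 2-norms, and $\|\cdot\|_\Sigma$ is the maximum modulus on $\Sigma$.

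The answer is expressed through
$$d_N=\inf\{\|f-p/q\|_\Sigma:\ p,q\text{ polynomials},\ \deg q\le N\}.$$
The degree of $p$ is unrestricted, so by Runge's theorem only poles in the holes matter. We set $\log(1/0)=\infty$.

**Theorem 1.2.** *Let $\Sigma$ be admissible and $K>1$. Let $f$ be analytic near $\Sigma$, with no analytic extension to a neighborhood of $\widehat\Sigma$. There are $c,C>0$, depending on $f,\Sigma,K$, such that on $\mathcal M(\Sigma,K)$ and for all large $T$,*
$$c\,\Phi(T)\le\log\frac1{\mathcal E_T}\le C\,\Phi(T),\qquad \Phi(T)=\max_{N\ge1}\min\left\{\frac TN,\ \log\frac1{d_N}\right\}.$$
*A deterministic method that uses no inner products attains this rate.*

In words, each pole that must be placed in a hole costs a separate linear solve. In the excluded case, where $f$ extends to the hull, polynomials converge geometrically by Walsh's theorem [3].

Call $f$ *multivalued on $\widehat\Sigma$* if two germs of $f$ at points of $\Sigma$ can be continued along paths in $\widehat\Sigma$ to different germs at a common point. Examples are logarithms and square roots with branch points in a hole, and the sign function of two sets of which one encloses part of the other.

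**Corollary 1.3.** *Under the assumptions of Theorem 1.2:*

1. *$\mathcal E_T$ decays geometrically if and only if $f$ extends meromorphically to a neighborhood of $\widehat\Sigma$.*
2. *$\mathcal E_T\le Ce^{-c\sqrt T}$ always holds.*
3. *If $f$ is multivalued on $\widehat\Sigma$, then $\mathcal E_T=e^{-\Theta(\sqrt T)}$.*

The assumption $K>1$ is necessary. For normal matrices every $f$ admits geometric convergence (Proposition 3.2), so an arbitrarily small departure from normality changes the form of the optimal rate.

In one natural setting we find the leading constant. For $0<\beta<1$, let $\mathcal Q_\beta$ be the class of square matrices with all singular values in $[\beta,1]$, and put
$$I_\beta=[-1,-\beta]\cup[\beta,1],\qquad \varrho=\sqrt{\frac{1+\beta}{1-\beta}}.$$
The Akhiezer iteration for the sign function on $I_\beta$ has rate $\varrho^{-1}$ [1].

**Theorem 1.4.** *Let $f(z)=\sum_{j\in\mathbb Z}c_jz^j$ be analytic in $\mathbb C\setminus\{0\}$ and not entire. Let $s_1\ge s_2\ge\cdots$ be the singular values of the Hankel matrix $H=(c_{1-i-j})_{i,j\ge1}$. On $\mathcal Q_\beta$, as $T\to\infty$,*
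$$\log\frac1{\mathcal E_T}\sim\Psi(T):=\min_{N\ge1}\frac1N\left(T\log\varrho+\sum_{j=1}^N\log\frac1{s_j}\right).$$

For $f(z)=z^{-k}$ this gives $\mathcal E_T=\varrho^{-T/k+o(T)}$. On the Hermitian members of $\mathcal Q_\beta$, polynomial approximation achieves $\varrho^{-T+o(T)}$ for every fixed $k$.

### 1.1. An approach based on companion matrices

The upper bounds combine rational approximation with inner iterations. The main task is to show that the inner iterations cannot share their work.

We hide a Hermitian matrix $Z$ in one link of a long block cyclic shift $W$. Applying $f(W)$ to a single vector then produces $Z^{-1}GL$, where $G$ has orthonormal columns and $L$ is built from Laurent coefficients of $f$. One output vector thus contains the solutions of many independent linear systems, while a product with $W$ gives only one product with $Z$. A determinant argument bounds the cost of these systems, and the smallest singular value of a suitable $L$ is controlled by $d_N$.

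### 1.2. Related work

Nevanlinna [5] showed that a polynomial can separate the spectra in (1.1) into opposite half-planes exactly when their hulls are disjoint. Rational functions handle the remaining case [6], but they require inverses. Neither result restricts methods that use adjoints.

Lower bounds for matrix-vector algorithms go back to Nemirovsky and Yudin [7]. Chewi et al. [8] reduced randomized adaptive algorithms to block Krylov methods. Dereziński, Epperly and Meyer [9] bounded the cost of $f(M)b$ for symmetric $M$ by polynomial degree, and proved that a linear system of condition number $\kappa$ needs $\Omega(\kappa\log(1/\epsilon))$ products; see also Shamir [10]. Chen et al. [11] treat linear systems with complex spectra when the adjoint is unavailable. The hard matrices in [8–11] are normal, and Proposition 3.2 shows that normal matrices cannot give our subgeometric bounds. The random rotation in Lemma 4.1 is an idea from this line of work.

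The connection between Hankel operators and meromorphic approximation is classical [12]. Lemma 2.1 uses standard Padé-type arguments, and Lemma 2.2 is a version of Gonchar's single-valuedness principle [13]. Evaluating matrix functions by shifted solves [14], truncating iterates to low rank [15] and relaxing inner tolerances [16] are established techniques.

### 1.3. Organization

Section 2 collects the approximation theory. Section 3 gives the method, and Section 4 proves that it is optimal. Section 5 proves Theorem 1.4. Section 6 treats Sylvester equations and examples, and Section 7 discusses what remains open. Constants $c,C>0$ may change from line to line and never depend on $N$, $T$ or the order of a matrix.

## 2. Polynomial and rational approximation

### 2.1. Polynomials and approximate inverses

We use two classical facts [3, 4].

* *Walsh's theorem.* A function analytic near $\widehat\Sigma$ can be approximated on $\widehat\Sigma$ to within $Ce^{-ck}$ by polynomials of degree $k$.
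* *The two-constants theorem.* Suppose $h$ is analytic with $|h|\le m$ in a domain, and $|h|\le\lambda\le m$ on a fixed disc in that domain. Then $|h|\le m^{1-\alpha}\lambda^\alpha$ on any fixed compact subset, where $\alpha\in(0,1)$ depends only on the sets.

The Green's function $g$ of the complement of $I_\beta$ with pole at infinity satisfies $g(0)=\log\varrho$. Let $\omega$ be harmonic measure on $I_\beta$ seen from $0$. If $\Delta\not\equiv0$ is a polynomial of degree at most $n$, then $\log|\Delta|-ng$ is subharmonic and bounded above off $I_\beta$. Hence
$$\int\log|\Delta|\,d\omega\ge\log|\Delta(0)|-n\log\varrho. \tag{2.1}$$

With $\mathsf T_k$ the Chebyshev polynomial, define $\chi_k$ and $R_k$ by
$$1-s\chi_k(s)=\frac{\mathsf T_k\big((1+\beta^2-2s)/(1-\beta^2)\big)}{\mathsf T_k\big((1+\beta^2)/(1-\beta^2)\big)},\qquad R_k(M)=\chi_k(M^*M)M^*.$$
Applying $R_k(M)$ to a vector takes $2k-1$ products. For $M\in\mathcal Q_\beta$, the singular value decomposition gives
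$$\|I-R_k(M)M\|=\|I-MR_k(M)\|\le2\varrho^{-2k},\qquad \|R_k(M)\|\le2/\beta. \tag{2.2}$$

### 2.2. Approximation with few poles

Let $\Sigma$ be admissible and $f$ analytic near $\Sigma$. Fix $t_0\in(0,1)$ so small that $f$ is analytic within distance $5t_0$ of $\Sigma$ and the curves parallel to $\partial\Sigma$ up to that distance are smooth and disjoint. Let $\Gamma$ be the positively oriented set of curves at distance $4t_0$ outside $\widehat\Sigma$. Let $\Omega_t$ be the set of points in the holes at distance greater than $t$ from $\Sigma$. Finally, let $\Sigma_0$ consist of one closed disc in the interior of each component of $\Sigma$.

Write $f[x,y]=(f(x)-f(y))/(x-y)$, which is analytic in each variable near $\Sigma$. For a polynomial $q$, define
$$P_q(y)=\frac1{2\pi i}\int_\Gamma\frac{f(x)q(x)}{x-y}\,dx,\qquad L_q(y)=\frac1{2\pi i}\int_\Gamma f[x,y]\,q(x)\,dx=P_q(y)-f(y)q(y).$$
The function $P_q$ is analytic inside $\Gamma$, including in the holes. Put $f_+=P_1$. Cauchy's formula gives
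$$f(z)-f_+(z)=\frac1{2\pi i}\int_{\partial\Omega_t}\frac{f(x)}{z-x}\,dx,\qquad z\in\Sigma,\quad t_0\le t\le2t_0. \tag{2.3}$$
Call $q$ *normalized* if its coefficient vector has norm one, and set
$$\lambda_N=\min\{\|L_q\|_{\Sigma_0}:\ q\text{ normalized},\ \deg q\le N\}.$$

**Lemma 2.1.** *We have $\lambda_N\le C^{N+1}d_N$. Moreover, there is $\alpha>0$ with the following property. For each $N\ge0$ there is a rational function $r_N$, vanishing at infinity and with at most $N$ poles, all in $\Omega_{t_0}$, such that*
$$d_N\le\|f-f_+-r_N\|_\Sigma\le C\min\{e^{-\alpha N},\ \lambda_N^\alpha,\ d_N^\alpha\}. \tag{2.4}$$

*Proof.* For polynomials $p,q$ and $y\in\Sigma_0$, moving the contour gives
$$L_q(y)=\frac1{2\pi i}\int_{\partial\widehat\Sigma}\frac{(fq-p)(x)}{x-y}\,dx-(fq-p)(y).$$
A normalized $q$ of degree at most $N$ satisfies $\|q\|_\Sigma\le C^{N+1}$, so $\lambda_N\le C^{N+1}d_N$. The first inequality in (2.4) follows by applying Walsh's theorem to $f_+$. We now construct two candidates for $r_N$.

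For the first, split $\partial\Omega_{2t_0}$ into a fixed number $m$ of arcs, the $j$th lying within distance $t_0$ of one of its points $x_j$. On that arc, insert in (2.3) the first $k$ terms of
$$\frac1{z-x}=\sum_{l\ge0}\frac{(x-x_j)^l}{(z-x_j)^{l+1}}.$$
The ratio of this series is at most $1/2$, so
$$\Big\|f-f_+-\sum_{j=1}^m\frac{p_j(z)}{(z-x_j)^k}\Big\|_\Sigma\le C2^{-k},\qquad \deg p_j<k,\quad\|p_j\|_\Sigma\le C^{k+1}. \tag{2.5}$$
With $k=\lfloor N/m\rfloor$, the error is at most $Ce^{-cN}$.

For the second, let $q$ attain $\lambda_N$. The function $L_q$ is analytic and bounded by $C^{N+1}$ within distance $3t_0$ of $\Sigma$, and every component of that neighborhood contains a disc of $\Sigma_0$. By the two-constants theorem, for some $\alpha_0>0$,
$$|P_q(z)-f(z)q(z)|\le C^{N+1}\lambda_N^{\alpha_0},\qquad \operatorname{dist}(z,\Sigma)\le2t_0. \tag{2.6}$$
We need a contour on which $q$ is not too small. Choose $R\ge1$ with $\widehat\Sigma\subset\{|z|\le R\}$ and write
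$$q(z)=a\prod_{|z_j|\le2R}(z-z_j)\prod_{|z_j|>2R}(1-z/z_j).$$
Since $\max_{|z|=1}|q|\ge1$, we have $|a|\ge(3R)^{-N}$. On $\partial\Omega_t$ it follows that
$$|q(z)|\ge(6R)^{-N}\prod_{|z_j|\le2R}\big|t-\operatorname{dist}(z_j,\Sigma)\big|.$$
By Chebyshev's bound for monic polynomials, the product is at least $(t_0/4)^N$ for some $t\in[t_0,2t_0]$. For this $t$, replace $f$ by $P_q/q$ in the integral (2.3). The result is the sum of the principal parts of $P_q/q$ in $\Omega_t$, which has at most $N$ poles. By (2.6), it differs from $f-f_+$ on $\Sigma$ by at most $C^{N+1}\lambda_N^{\alpha_0}$.

Let $r_N$ be the better candidate. For a sufficiently small fixed $s>0$,
$$\min\{e^{-cN},C^N\lambda_N^{\alpha_0}\}\le e^{-(1-s)cN}C^{sN}\lambda_N^{s\alpha_0}\le\lambda_N^{s\alpha_0}.$$
The same estimate holds with $d_N$ in place of $\lambda_N$, after decreasing $s$, because $\lambda_N\le C^{N+1}d_N$. ∎

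By (2.4) and Walsh's theorem, $d_N=0$ if and only if $f$ extends meromorphically to a neighborhood of $\widehat\Sigma$ with at most $N$ poles. In particular, the hypothesis on $f$ in Theorem 1.2 says that $d_0>0$.

**Lemma 2.2.** *If $f$ is multivalued on $\widehat\Sigma$, then $d_N\ge c^{N+1}$ for all $N\ge0$.*

*Proof.* Let $f_1\ne f_2$ be the two germs, and let $q$ attain $\lambda_N$. The function $P_q-fq$ continues along both paths and is bounded by $C^{N+1}$ on fixed chains of small discs covering them. Start from (2.6) and apply the two-constants theorem along each chain. This gives $|P_q-f_jq|\le C^{N+1}\lambda_N^{\alpha_1}$ for $j=1,2$ on a fixed disc, with $\alpha_1>0$.

On a fixed smaller disc inside it, $|f_1-f_2|\ge c$, and $|q|\ge c^{N+1}$ at some point of that disc because $q$ is normalized. Subtracting the two estimates gives $\lambda_N\ge c^{N+1}$. Now use $\lambda_N\le C^{N+1}d_N$. ∎

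## 3. The method: one inner iteration for each pole

Let $M\in\mathcal M(\Sigma,K)$ and $x\in\Omega_{t_0}$. The singular values of $M-xI$ lie in the fixed interval $[t_0/K,\ K\operatorname{diam}\widehat\Sigma]$. After scaling, (2.2) supplies an approximate inverse $R_k(x)$, applied with $2k-1$ products, such that
$$\|R_k(x)-(M-xI)^{-1}\|\le Ce^{-ck},\qquad\|R_k(x)\|\le C. \tag{3.1}$$

> **Algorithm 1.** *Input:* $M$, $b$ and integers $N,k\ge1$.
>
> 1. Write $r_N=p/\prod_{j=1}^{n}(z-x_j)$, with $\deg p<n\le N$. Choose a polynomial $h$ of degree $k$ approximating $f_+$ as in Walsh's theorem.
> 2. Set $y_0=p(M)b$, and $y_j=R_k(x_j)y_{j-1}$ for $j=1,\dots,n$.
> 3. Return $h(M)b+y_n$.

### 3.1. Convergence, complexity and storage

Step 1 does not involve $M$. The other steps use at most $3Nk$ products and, with Horner's rule, a bounded number of stored vectors.

**Proposition 3.1.** *For large $T$, Algorithm 1 with suitable $N,k$ uses at most $T$ products and has error at most $Ce^{-c\Phi(T)}$.*

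*Proof.* By (2.4), $\|r_N\|_\Sigma\le C$. Hence $\|p\|_\Sigma\le C^{N}$ and $\|y_0\|\le KC^N$. Replacing the inverses one at a time and using (3.1) gives $\|y_n-r_N(M)b\|\le C^Ne^{-ck}$. With $N\le T/3$ and $k=\lfloor T/(3N)\rfloor$, the total error is at most
$$C\min\{e^{-\alpha N},d_N^\alpha\}+C^Ne^{-cT/N}.$$
For a small constant $c_1$ and $N\le c_1\sqrt T$, the last term is at most $e^{-cT/(2N)}$.

If the maximum defining $\Phi(T)$ is attained at such an $N$, use that $N$. Otherwise $\Phi(T)\le\sqrt T/c_1$, and $N=\lfloor c_1\sqrt T\rfloor$ gives error at most $Ce^{-c\sqrt T}$. ∎

### 3.2. Normal matrices

**Proposition 3.2.** *Let $\Sigma$ be admissible and $f$ analytic near $\Sigma$. On $\mathcal M(\Sigma,1)$ we have $\mathcal E_T\le Ce^{-cT}$.*

*Proof.* Use (2.5), which has a fixed number of distinct poles, and write
$$(z-x_j)^{-k}=\overline{(z-x_j)}^{\,k}\,s^{-k},\qquad s=|z-x_j|^2.$$
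Here $s$ ranges over a fixed compact interval in $(0,\infty)$, and $|s^{-k}|\le C^k$ on a fixed Bernstein ellipse around that interval. Replacing $s^{-k}$ by a polynomial of degree $C'k$, with $C'$ large, therefore changes the approximant in (2.5) by $O(2^{-k})$ on $\Sigma$. The resulting expression in $M$ and $M^*$ takes $O(k)$ products to apply, and the spectral theorem bounds its error. ∎

## 4. Lower bounds

### 4.1. Several right-hand sides

In this section $G$ denotes the first $N$ columns of an identity matrix of order at least $N$.

**Lemma 4.1.** *Let $L$ be a matrix with $N$ rows and singular values $\sigma_1\ge\dots\ge\sigma_N>0$. Suppose that, for every Hermitian $Z$ with spectrum in $I_\beta$, a method using at most $T$ products with $Z$ returns $Z^{-1}GL$ to within $\epsilon$ with probability at least $1/2$. Then*
$$\epsilon\ge\tfrac13\,\varrho^{-1-T/N}(\sigma_1\cdots\sigma_N)^{1/N}.$$

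*Proof.* Write $L=L_1L_2$, where $L_1$ is $N\times N$ and $L_2$ has orthonormal rows. Multiply the output by $L_2^*L_1^{-1}$, call the result $Y$, and put $R=G-ZY$. When the method succeeds, $\|RL_1\|\le\epsilon$, so $\det(R^*R)^{1/2}\sigma_1\cdots\sigma_N\le\epsilon^N$. It suffices to construct a random $Z$ for which every deterministic method satisfies
$$\det(R^*R)^{1/(2N)}\ge\tfrac13\varrho^{-n/N},\qquad n=T+N, \tag{4.1}$$
with probability at least $3/4$. Randomized methods are then covered by conditioning on their random numbers.

*The random matrix.* By Carathéodory's theorem on convex hulls, there are $m=2n+1$ nodes $a_i\in I_\beta$ and weights $w_i\ge0$ such that $\sum_iw_ih(a_i)=\int h\,d\omega$ for all polynomials of degree at most $2n$. Put
$$\ell=N+n,\qquad \nu_0=16m\ell^2,\qquad \nu_i=\nu_0+\lceil m\nu_0w_i\rceil,\qquad \nu=\sum_{i=1}^m\nu_i.$$
Then $\nu\le3m\nu_0$, so $\nu_i\ge\nu w_i/3$. Let $Z_0=\bigoplus_ia_iI_{\nu_i}$ and $Z=Q^*Z_0Q$, with $Q$ a Haar-distributed unitary matrix.

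*Adaptive queries.* We may assume that the method makes exactly $T$ queries $x_1,\dots,x_T$. Append the columns of $Y$ as further queries $x_{T+1},\dots,x_n$.

Reveal $Q$ in stages, writing $\mathcal V$ for the subspace on which $Q$ is currently known. First reveal $Q\xi$ for each column $\xi$ of $G$ in turn. At query $t$, choose by a fixed measurable rule a unit vector $\xi\perp\mathcal V$ with $x_t\in\mathcal V+\mathbb C\xi$. This is possible because $\dim\mathcal V\le N+2n<\nu$. Reveal $Q\xi$, which determines $Qx_t$, and then reveal $Q^*(Z_0Qx_t)=Zx_t$.

Each revelation evaluates $Q$ or $Q^*$ at a vector determined by the earlier ones. By induction and invariance of Haar measure, $Q$ is conditionally uniform among the unitary matrices consistent with what has been revealed. Each of the $\ell$ vectors $Q\xi$ is therefore conditionally uniform on the unit sphere of $(Q\mathcal V)^\perp$.

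At each such stage let $\Pi$ be the orthogonal projector onto $Q\mathcal V$, draw an independent standard complex Gaussian vector $\gamma'$, and set
$$\gamma=\Pi\gamma'+\|(I-\Pi)\gamma'\|\,Q\xi.$$
Conditionally on the past, $\gamma$ is standard Gaussian. These vectors thus form a matrix $S\in\mathbb C^{\nu\times\ell}$ with independent standard Gaussian entries. Almost surely $Q\xi\in Q\mathcal V+\mathbb C\gamma$ at each stage, and the first $N$ columns of $S$ equal $QGD$ for an invertible $N\times N$ matrix $D$.

*Degrees of minors.* For a vector polynomial $h(x)=\sum_jh_jx^j$ with $h_j\in\mathbb C^\ell$, write $\langle h\rangle=\sum_jZ_0^jSh_j$. We construct polynomial matrices $F_0=I_\ell,F_1,\dots,F_n$ such that, after query $t$, every vector in $Q\mathcal V$ equals $\langle F_tu\rangle$ for a constant vector $u$. Given $F_{t-1}$, the preceding paragraph shows that $Qx_t=\langle h_t\rangle$ for some $h_t=F_{t-1}u_t$. Then $QZx_t=\langle xh_t\rangle$, so we take
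$$F_t=[\,F_{t-1},\ xh_t\,].$$

Every minor of $F_t$ has degree at most $t$. Indeed, a minor containing the new column is $x$ times a linear combination of minors of $F_{t-1}$. Column by column, $QR=\langle P\rangle$, where
$$P(x)=\begin{pmatrix}D^{-1}\\0\end{pmatrix}-x\,[\,h_{T+1}(x),\dots,h_n(x)\,].$$
This matrix is $F_n$ times a constant matrix. Let $P_1$ be its first $N$ rows. By the Cauchy–Binet formula, $\Delta=\det P_1$ has degree at most $n$. Also, $\Delta(0)=1/\det D$.

*Conclusion.* Split $S$ into row blocks $S_i$ of heights $\nu_i$. We have $\mathbb E\|S_i^*S_i/\nu_i-I\|_F^2=\ell^2/\nu_i$. By Markov's inequality, with probability at least $1-4m\ell^2/\nu_0=3/4$,
$$\tfrac12\nu_iI\preceq S_i^*S_i\preceq\tfrac32\nu_iI\qquad\text{for all }i.$$
On this event $\|D\|^2\le\|S\|^2\le3\nu/2$. Since the entries of $P$ have degree at most $n$, we also have
$$R^*R=\sum_iP(a_i)^*S_i^*S_iP(a_i)\succeq\frac\nu6\int P_1^*P_1\,d\omega.$$
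Concavity of $\log\det$ and (2.1) now give
$$\frac1N\log\det(R^*R)\ge\log\frac\nu6+\frac2N\int\log|\Delta|\,d\omega\ge\log\frac\nu6-\log\frac{3\nu}2-\frac{2n}N\log\varrho.$$
This is (4.1). ∎

### 4.2. A block companion matrix

Let $Z$ be Hermitian of order $\nu$ with spectrum in $I_\beta$. Let $J_1,\dots,J_p$ be the coordinate injections of $\mathbb C^\nu$ into $(\mathbb C^\nu)^p$, and define $W$ by
$$WJ_j=J_{j+1}\quad(j<p),\qquad WJ_p=J_1Z.$$
Then $W\in\mathcal Q_\beta$. A product with $W$ or $W^*$ costs one product with $Z$, however large $p$ is.

**Lemma 4.2.** *The eigenvalues of $W$ have moduli in $[\beta^{1/p},1]$, and $W$ has an eigenvector matrix with singular values in $[\beta,1]$. If $F$ is analytic near the unit circle and $j\ge1$ is fixed, then*
$$\Big\|J_{p+1-j}^*F(W)J_1-\Big(\frac1{2\pi i}\oint_{|\zeta|=1}F(\zeta)\zeta^{j-1}d\zeta\Big)Z^{-1}\Big\|\to0\qquad(p\to\infty), \tag{4.2}$$
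*uniformly in $Z$ and $\nu$.*

*Proof.* A unitary diagonalization of $Z$ reduces the first assertion to a scalar $Z=\mu^p$. Each $\zeta$ with $\zeta^p=\mu^p$ is then an eigenvalue, with eigenvector $p^{-1/2}(\zeta^{p-i})_{i=1}^p$. The eigenvector matrix is $\operatorname{diag}(\mu^{p-i})$ times a unitary matrix.

Write $F=\sum_lF_l\zeta^l$, where $|F_l|\le C\theta^{|l|}$ and $\theta<1$. Since $W^p=I\otimes Z$, for large $p$
$$J_{p+1-j}^*F(W)J_1=\sum_{m\in\mathbb Z}F_{mp-j}Z^{m-1}.$$
The term $m=0$ is the one in (4.2). The others have total norm at most $C\sum_{m\ne0}\theta^{|m|p-j}\beta^{-|m|-1}$, which tends to zero. ∎

### 4.3. General spectral sets

**Proposition 4.3.** *Let $\Sigma$ be admissible, $f$ analytic near $\Sigma$, and $K>1$. On $\mathcal M(\Sigma,K)$, for all $N\ge1$ and $T\ge0$,*
$$\mathcal E_T\ge c\,d_{N-1}^{\,C}\,e^{-CT/N}.$$

*Proof.* By (2.4), we may assume $\lambda_{N-1}>0$. Fix $\beta\in(1/K,1)$.

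*Curves.* Let $\widehat\Sigma_1,\dots,\widehat\Sigma_g$ be the components of $\widehat\Sigma$, which are closed Jordan regions. Let $\psi_i$ map the unit disc conformally onto the interior of $\widehat\Sigma_i$. For $s<1$ close to $1$, the curve $\psi_i(se^{\mathrm i\theta})$ lies in $\operatorname{int}\Sigma\setminus\Sigma_0$ and is homotopic in $\Sigma$ to $\partial\widehat\Sigma_i$. The same holds for the image of the unit circle under a sufficiently accurate Taylor polynomial $\varphi_i$ of $\psi_i(s\,\cdot)$. Fix these polynomials. By Cauchy's theorem,
$$L_q(y)=\sum_{i=1}^g\frac1{2\pi \mathrm i}\oint_{|\zeta|=1}f[\varphi_i(\zeta),y]\,q(\varphi_i(\zeta))\,\varphi_i'(\zeta)\,d\zeta,\qquad y\in\Sigma_0. \tag{4.3}$$

*Points.* The functions $L_{z^l}$, $0\le l<N$, are linearly independent on $\Sigma_0$. Choose $y_1,\dots,y_N\in\Sigma_0$ to maximize $|\det L|$, where $L=(L_{z^l}(y_m))_{m,l}$. By Cramer's rule, $\|L_q\|_{\Sigma_0}\le\sum_m|L_q(y_m)|$ whenever $\deg q<N$. Therefore
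$$\sigma_{\min}(L)\ge\lambda_{N-1}/\sqrt N. \tag{4.4}$$

*The matrix.* Given $Z$, form $W$ as above. Put $A=\operatorname{diag}(y_m)$ and $B=\bigoplus_i\varphi_i(W)$, and let $U$ consist of $g$ copies of $J_1G$ stacked vertically. Set
$$M=\begin{pmatrix}A&0\\tU&B\end{pmatrix},\qquad b=N^{-1/2}\begin{pmatrix}\mathbf 1\\0\end{pmatrix},$$
where $\mathbf 1$ is the vector of $N$ ones. For large $p$, Lemma 4.2 places the spectrum of $B$ in $\Sigma$, at distance at least $c$ from $\Sigma_0$. Let $X$ have columns $t(y_mI-B)^{-1}Ue_m$. Then $\|X\|\le Ct\sqrt N$ and
$$M=\begin{pmatrix}I&0\\X&I\end{pmatrix}\begin{pmatrix}A&0\\0&B\end{pmatrix}\begin{pmatrix}I&0\\-X&I\end{pmatrix}.$$
So $M$ has an eigenvector matrix of condition number at most $(1+\|X\|)^2/\beta$. Taking $t=c/\sqrt N$ with $c$ small ensures $M\in\mathcal M(\Sigma,K)$. A product with $M$ or $M^*$ costs at most $\sum_i\deg\varphi_i\le C$ products with $Z$.

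*Extracting the linear systems.* The lower left block of $f(M)$ is $Xf(A)-f(B)X$. Hence the part of $f(M)b$ belonging to the summand $\varphi_i(W)$ is
$$v_i=\frac t{\sqrt N}\sum_{m=1}^Nf[\varphi_i(W),y_m]\,J_1Ge_m.$$
Expand the polynomial $\varphi_i^l\varphi_i'$ as $\sum_{j\ge1}a_{ilj}\zeta^{j-1}$. By (4.2) and (4.3), as $p\to\infty$,
$$\frac{\sqrt N}t\sum_{i,j}a_{ilj}J_{p+1-j}^*v_i=Z^{-1}G\sum_mL_{z^l}(y_m)e_m+o(1),\qquad 0\le l<N,$$
uniformly in $Z$. The main terms are the columns of $Z^{-1}GL$. The left sides depend linearly on $f(M)b$, through a map that does not involve $Z$ and has norm at most $C^N$ by Parseval's identity.

A method with $T$ products and error $\epsilon$ therefore computes $Z^{-1}GL$ to within $C^N\epsilon+o(1)$, using at most $CT$ products with $Z$. Apply Lemma 4.1 and (4.4), and let $p\to\infty$, to obtain
$$\epsilon\ge C^{-N}\lambda_{N-1}e^{-CT/N}.$$
By (2.4), both $C^{-N}$ and $\lambda_{N-1}$ are at least a constant times a fixed power of $d_{N-1}$. ∎

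*Proof of Theorem 1.2.* By (2.4), $\Phi(T)\ge c\sqrt T$ for large $T$. Proposition 3.1 then gives the first inequality.

For the second, let $N$ be the least integer with $\log(1/d_N)>\Phi(T)$. It exists because $d_N\to0$, and $N\ge1$ for large $T$ because $d_0>0$. Minimality gives $\log(1/d_{N-1})\le\Phi(T)$, and the definition of $\Phi$ forces $T/N\le\Phi(T)$. Now apply Proposition 4.3. ∎

*Proof of Corollary 1.3.* If $d_N=0$, then $\Phi(T)\ge T/N$. If every $d_N$ is positive, then $\Phi(T)\le\max\{\log(1/d_N),T/N\}$ for each fixed $N$, so $\Phi(T)=o(T)$. Together with the observation after Lemma 2.1, this proves the first statement. The second follows from $\Phi(T)\ge c\sqrt T$, and the third from this bound and Lemma 2.2. ∎

## 5. The exact rate for an isolated singularity

We now prove Theorem 1.4. Since $|c_{-j}|^{1/j}\to0$, we have $s_j\le Ce^{-j}$. Consequently the minimum defining $\Psi$ is attained and $\Psi(T)\to\infty$. Taking $N=1$ shows that $\Psi(T)=O(T)$.

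### 5.1. No method is faster

Let $N$ attain the minimum. Comparing with $N-1$, or directly if $N=1$, gives $\log(1/s_N)\le\Psi(T)$. Hence $N\le\Psi(T)+C$.

Let $H_n$ be the leading $n\times n$ block of $H$, with $n$ large. Let the rows of $P\in\mathbb C^{N\times n}$ be the adjoints of its first $N$ left singular vectors. Take $M=W\in\mathcal Q_\beta$ and the unit vector
$$b=N^{-1/2}\sum_{i=1}^nJ_iGPe_i.$$
Since $J_i=W^{i-1}J_1$, (4.2) gives
$$J_{p+1-j}^*f(W)b=N^{-1/2}Z^{-1}GPH_ne_j+o(1),\qquad 1\le j\le n.$$
Apply Lemma 4.1 with $L=PH_n$, and let first $p$ and then $n$ tend to infinity. This yields
$$\log(1/\mathcal E_T)\le\Psi(T)+\log(3\varrho\sqrt N)=(1+o(1))\Psi(T).$$

### 5.2. A low-rank Sylvester iteration attains the rate

Fix $\delta\in(0,1/4)$. Choose $k$ so large that $\theta=3\varrho^{-2k}<1$ and
$$\frac{2k}{\log(1/\theta)}\le\frac{1+\delta}{\log\varrho},$$
and put $\eta=\beta\varrho^{-2k}/2$. Let $w$ be the row vector $(c_{-j}\eta^{-j})_{j\ge1}\in\ell^2$, and let $S$ be the shift on row vectors given by $(wS)_j=w_{j+1}$. Let $\widetilde H$ be the Hankel matrix with rows $wS^{i-1}$, and denote its singular values by $\tilde s_j$. The matrix
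$$X=\sum_{i\ge1}\eta^iM^{-i}b\,wS^{i-1}=[\,\eta M^{-1}b,\ \eta^2M^{-2}b,\ \dots\,]\,\widetilde H$$
solves the Sylvester equation $MX-\eta XS=\eta bw$. Its first column is $\sum_{i\ge1}c_{-i}M^{-i}b$.

Let $\Pi_t$ be the orthogonal projector onto the right singular vectors of $\widetilde H$ with $\tilde s_j>\theta^t$, and let $N_t$ be its rank. These projectors do not depend on $M$ or $b$. The bracketed factor above has norm at most one, so $\|X(I-\Pi_t)\|\le\theta^t$.

> **Algorithm 2.** Set $X_0=0$. For $t=1,\dots,t_*$, compute in factored form
> $$X_t=\Big(X_{t-1}+R_k(M)\big(\eta bw-MX_{t-1}+\eta X_{t-1}S\big)\Big)\Pi_t.$$
> Return $X_{t_*}e_1+\sum_{0\le j\le\delta T/2}c_jM^jb$.

Step $t$ needs only the images of $N_t$ singular vectors, so it costs $2kN_t$ products. By (2.2),
$$\|X_t-X\|\le(2\varrho^{-2k}+2\eta/\beta)\|X_{t-1}-X\|+\theta^t=\theta\|X_{t-1}-X\|+\theta^t.$$
Therefore $\|X_t-X\|\le(\tilde s_1+t)\theta^t$. Choose
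$$D=\frac{1-2\delta}{1+\delta}\,\Psi(T),\qquad t_*=\Big\lfloor\frac D{\log(1/\theta)}\Big\rfloor-1.$$
The omitted Taylor tail decays faster than geometrically in $T$, and $D=O(T)$. The total error is thus $O(De^{-D})$.

It remains to count products. An index $j$ contributes to $N_t$ for at most $(D+\log\tilde s_j)_+/\log(1/\theta)$ values of $t\le t_*$. The iteration therefore costs at most
$$\frac{1+\delta}{\log\varrho}\sum_j(D+\log\tilde s_j)_+. \tag{5.1}$$
The leading $m\times m$ block of $\widetilde H$ is a diagonal rescaling of $H_m$. The rest of $\widetilde H$ has norm $\tau_m$, where $\tau_m^{1/m}\to0$. Hence $\tilde s_j\le\eta^{-2m}s_j+\tau_m$. Take $m=\lfloor\delta D/(3\log(1/\eta))\rfloor$. For large $T$ we have $\tau_m\le e^{-D}/2$ and $2\eta^{-2m}\le e^{\delta D}$. So $\tilde s_j\le e^{\delta D}s_j$ for every $j$ that contributes to (5.1).

The function $a(u)=\sum_j(u+\log s_j)_+$ is convex, and $a(\Psi(T))\le T\log\varrho$ by the definition of $\Psi$. Thus (5.1) is at most
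$$\frac{1+\delta}{\log\varrho}\,a\big((1-2\delta)\Psi(T)\big)\le(1+\delta)(1-2\delta)T+O(1)\le(1-\delta)T+O(1).$$
Including the Taylor sum, Algorithm 2 uses at most $T$ products when $T$ is large. Since $\delta$ was arbitrary, Theorem 1.4 follows. ∎

## 6. Examples and applications

### 6.1. Sylvester equations

Consider (1.1) with right-hand side $uv$, where $u$ is a unit column and $v$ a unit row. Define $\mathcal E_T^{\mathrm{Syl}}$ as before, counting all products with $A,A^*,B,B^*$ and measuring the error in $X$ in the Frobenius norm.

**Theorem 6.1.** *Let $\Sigma_A,\Sigma_B$ be disjoint admissible sets and $K>1$. Consider $A\in\mathcal M(\Sigma_A,K)$ and $B\in\mathcal M(\Sigma_B,K)$. If $\widehat\Sigma_A\cap\widehat\Sigma_B=\emptyset$, then $\mathcal E_T^{\mathrm{Syl}}\le Ce^{-cT}$. Otherwise $\mathcal E_T^{\mathrm{Syl}}=e^{-\Theta(\sqrt T)}$.*

Thus, on these classes, a geometrically convergent inverse-free solver exists exactly when the polynomial sign approximation underlying Method 1 of [1] can be carried out.

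*Proof.* Let $f=1$ near $\Sigma_A$ and $f=-1$ near $\Sigma_B$, and put $\Sigma=\Sigma_A\cup\Sigma_B$. For a rational function $h=p/q$, write $h[x,y]=\sum_{i,j}h_{ij}x^iy^j/(q(x)q(y))$ and set
$$X_h=\tfrac12\sum_{i,j}h_{ij}B^jq(B)^{-1}u\,vq(A)^{-1}A^i.$$
Then $X_hA-BX_h=\frac12(uv\,h(A)-h(B)uv)$. The inverse Sylvester operator has norm at most $K^2/\operatorname{dist}(\Sigma_A,\Sigma_B)$, so $\|X_h-X\|_F\le C\|h-f\|_\Sigma$.

If the hulls are disjoint, Walsh's theorem supplies a polynomial $h$ of degree $k$ with error $Ce^{-ck}$, and $X_h$ costs at most $2k$ products.

In general, let $h$ be $r_N$ plus a polynomial approximation of degree $N$ to $f_+$, and take $q$ monic. The error is at most $Ce^{-cN}$ and $\deg p\le2N$. Since $\|p\|_\Sigma\le C^N$ and $\Sigma$ contains a disc, $|h_{ij}|\le C^N$. Compute $q(B)^{-1}u$ and $vq(A)^{-1}$ using (3.1) with $k=C'N$ and $C'$ large. This preserves the error bound and costs $O(N^2)$ products in total.

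For the lower bound, suppose the hulls meet. Their boundary curves are disjoint, so a component of one hull lies inside a component of the other. After transposing (1.1) if necessary, there is a disc $|z-y_0|\le3\eta$ contained in $\Sigma_A$ and in a hole of $\Sigma_B$. The function
$$h(z)=\log\frac{z-y_0+\eta}{z-y_0-\eta},\qquad h(\infty)=0,$$
is analytic near $\Sigma_B$ and multivalued on $\widehat\Sigma_B$.

Let $y_1,\dots,y_n$ be equally spaced on $|y-y_0|=2\eta$. Take $A=\operatorname{diag}(y_j)$ and $v=n^{-1/2}(1,\dots,1)$. The columns of $X$ are $n^{-1/2}(y_jI-B)^{-1}u$. Put $w_j=-n^{-1/2}(y_j-y_0)h(y_j)$, so that $\|w\|\le C$. Then $Xw$ is a Riemann sum for the exterior Cauchy integral representing $h(B)u$, and it converges uniformly over $B\in\mathcal M(\Sigma_B,K)$ as $n\to\infty$. Corollary 1.3, applied to $h$ on $\Sigma_B$, gives $\mathcal E_T^{\mathrm{Syl}}\ge ce^{-C\sqrt T}$. ∎

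For a disc inside an annulus, described by norm bounds, the constant is explicit.

**Theorem 6.2.** *Let $0<a<\beta<1$. On the class $\|A\|\le a$, $B\in\mathcal Q_\beta$,*
$$\log\frac1{\mathcal E_T^{\mathrm{Syl}}}\sim\sqrt{T\,\log\frac\beta a\,\log\frac{1+\beta}{1-\beta}}.$$

*Proof.* Put $\tau=a/\beta$. Let $u_0=u$ and $u_j=R_{k_j}(B)u_{j-1}$ for $1\le j\le N$, where $k_j$ is least with $2\varrho^{-2k_j}\le\tau^{N+1-j}$. By (2.2), $\|u_j\|\le\beta^{-1}(1+\tau^{N+1-j})\|u_{j-1}\|$, so $\|u_j\|\le C\beta^{-j}$. The matrix $\widetilde X=-\sum_{j=1}^Nu_jvA^{j-1}$ has residual
$$\widetilde XA-B\widetilde X-uv=\sum_{j=1}^N(Bu_j-u_{j-1})vA^{j-1}-u_NvA^N,$$
whose Frobenius norm is at most $CN\tau^N$. The inverse Sylvester operator has norm at most $1/(\beta-a)$, and the cost is $N^2\log(1/\tau)/(2\log\varrho)+O(N)$ products. Taking $N$ as large as $T$ allows gives the stated rate.

For the converse, use $N$ blocks and define $BJ_j=\beta J_{j+1}$ for $j<N$ and $BJ_N=J_1Z$. Let $u=N^{-1/2}\sum_jJ_jGe_j$ and $v=e_1^T$. Let $A$ be $a$ times the nilpotent shift of order $N$, so that $vA^{j-1}=a^{j-1}e_j^T$. Then $X=-\sum_{j=1}^NB^{-j}u\,vA^{j-1}$, and
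$$J_N^*X=-N^{-1/2}Z^{-1}G\operatorname{diag}(1,\tau,\dots,\tau^{N-1}).$$
Lemma 4.1 gives $\mathcal E_T^{\mathrm{Syl}}\ge\varrho^{-1-T/N}\tau^{(N-1)/2}/(3\sqrt N)$. Take $N\sim\sqrt{2T\log\varrho/\log(1/\tau)}$. ∎

### 6.2. Rates between root-exponential and geometric

For $f(z)=e^{1/z}$, the classical formulas for Padé approximants of the exponential [17] give
$$|\det H_N|=\prod_{j=0}^{N-1}\frac{j!}{(N+j)!},$$
and show that the diagonal approximant of degree $N$ has error $e^{-2N\log N+O(N)}$ on the unit circle. The determinant bounds $s_1\cdots s_N$ from below, and the approximation error bounds $s_{N+1}$ from above. Hence $\sum_{j\le N}\log(1/s_j)=N^2\log N+O(N^2)$. Theorem 1.4 then gives, on $\mathcal Q_\beta$,
$$\log(1/\mathcal E_T)\sim\sqrt{2\log\varrho\cdot T\log T}.$$

Every power of $T$ strictly between $1/2$ and $1$ also occurs. Let $\Sigma=\{2\le|z|\le3\}$, fix $s>1$, and take
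$$f(z)=\sum_{j\ge1}\frac{e^{-j^s}}{z-1/j}.$$
Truncation gives $d_N\le Ce^{-N^s}$. Conversely, let $q$ be normalized of degree at most $N$, with $N\ge2$. Lagrange interpolation gives $|q(1/j)|\ge N^{-CN}$ for some $j\le N+1$. Integrating $(fq-p)\prod_{i\le2N+2,\,i\ne j}(z-1/i)$ over $|z|=2$ then shows that
$$C^Nd_N\ge N^{-CN}e^{-(N+1)^s}-C^Ne^{-(2N+2)^s}.$$
Thus $\log(1/d_N)=\Theta(N^s)$. By Theorem 1.2, $\log(1/\mathcal E_T)=\Theta(T^{s/(s+1)})$ for every $K>1$.

## 7. Discussion and future work

Theorem 1.2 determines the number of attainable digits up to constant factors. The exact constant is obtained only in Theorems 1.4 and 6.2, where the necessary solves can all be performed at the origin. In general the cost of a digit depends on the location of the pole, which suggests a weighted extremal problem in potential theory.

The results concern exact arithmetic and worst cases over all matrix orders. We have not analyzed the stability of Algorithms 1 and 2. We have also not tracked the constants as $K\to1$, where there must be a transition to the geometric rate of Proposition 3.2. Finally, the lower bound uses the interior of $\Sigma$ to accommodate polynomial images of a thin annulus, so spectra confined exactly to curves are not covered.
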